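# How Often Must a Conservative Linear Bandit Ask Its Baseline?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative bandit must earn, at all times, a $(1-\alpha)$ fraction of what a baseline would have earned. Existing formulations hand the learner the baseline's action in every round. We ask how many of these actions it needs to see, when rewards are linear in $d$ features, only a distribution over contexts is observed, and the baseline is arbitrary. For fixed confidence, baseline rewards of constant order and small $\alpha$, the minimax number of baseline queries over an infinite horizon is
$$\Theta\!\left(\frac{d\log(1/\alpha)}{\alpha}+\frac{\nu^2}{\alpha^2}\right).$$
Here $\nu\le 1$ measures how much the hidden context moves reward differences, and $\nu=0$ for observed contexts. Earlier methods give $\tilde O(d^2/\alpha^2)$ queries. Our algorithm costs as much per round as linear UCB and has regret $\tilde O(d\sqrt T+d^2/\alpha)$. The main step is to show that noisy rewards, together with a random fraction $p$ of the baseline's actions, keep a learner within $O(d\log T/\sqrt p)$ of any baseline in cumulative expected reward.

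## I. Introduction

A learning system usually replaces a practice that already works, and its owner will accept only a small loss during the transition. Conservative bandits [2], [3] express this as a constraint on cumulative reward relative to a baseline. Lin et al. [1] combined this constraint with the context-distribution model of [4]. In their application, the learner recommends a seed from a forecast of the growing conditions, and the baseline is the farmer's own choice.

Two features of [1] suggest a question. First, the baseline is a person, and the algorithm queries this person in every round. Second, the analysis seeks both upper and lower bounds on the number $n_T$ of rounds handed to the farmer. The bounds stated there concern that particular algorithm and have orders $d^2/\alpha^2$ and $d^2/\alpha$, up to logarithms. *Over all algorithms, how often does the farmer have to be asked?*

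The constraint also covers the rounds in which nobody asks. The farmer may know things that the learner does not, and need not follow any model. The learner therefore has to keep up with a sequence of actions that it mostly never sees and cannot predict.

Our contributions are as follows.

- We show that a learner who sees each baseline action with probability $p$ can keep its cumulative expected reward within $O(d\log T/\sqrt p)$ of that of any baseline (Theorem 1).
- We give a conservative algorithm that makes $O(d\log(1/\alpha)/\alpha+\nu^2/\alpha^2)$ queries in total and has regret $\tilde O(d\sqrt T+d^2/\alpha)$ (Theorem 2). It is never given the baseline's expected rewards, and the constraint holds at the realized contexts.
- We prove that both terms of the query bound are necessary, including the logarithm (Theorems 3–5). Hiding the context thus costs an additive number of queries that depends on neither the horizon nor the dimension.

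Section II defines the problem and Section III discusses earlier work. Section IV describes the algorithm, Section V proves the bounds, and Section VI concludes.

## II. Notations and Problem Formulation

Let $\mathcal X$ be the action set and $\mathcal C$ the context set. Maxima over $\mathcal X$ are assumed to be attained. The features $\phi_{x,c}\in\mathbb R^d$ are known, and $r(x,c)=\langle\theta^\star,\phi_{x,c}\rangle$ for an unknown $\theta^\star$. We write $\|u\|_V^2=u^\top Vu$. Round $t=1,2,\dots$ has three steps.

1. An adversary chooses a context distribution $\mu_t$ and a baseline action $b_t$. It knows $\theta^\star$, sees all earlier rounds, and may randomize.
2. The learner sees $\mu_t$ and chooses $q_t\in\{0,1\}$. If $q_t=1$, which we call a *query*, it is shown $b_t$. It then plays $x_t$.
3. A hidden context $c_t\sim\mu_t$ is drawn, and the learner sees $y_t=r(x_t,c_t)+\eta_t$.

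**Assumption 1.** Given everything that precedes it, $\eta_t$ is $1$-sub-Gaussian.

**Assumption 2.** We have $\|\theta^\star\|_2\le\sqrt d$. For all $x$ and all $c$ in the support of $\mu_t$, we have $\|\phi_{x,c}\|_2\le1$, $r(x,c)\in[0,1]$ and $r(b_t,c)\ge r_\ell>0$.

**Assumption 3.** For all $x,x'$ and $c\sim\mu_t$, the difference $r(x,c)-r(x',c)$ is $\nu$-sub-Gaussian about its mean, where $\nu\in[0,1]$.

Assumption 3 always holds with $\nu=1$. It holds with $\nu=0$ when each $\mu_t$ is a point mass. The learner knows $r_\ell$ and $\nu$.

For $\alpha\in(0,1)$, the performance constraint of [1] bounds the *shortfall* $\mathcal S_t$:
$$\mathcal S_t:=\sum_{i\le t}\big(r(b_i,c_i)-r(x_i,c_i)\big)\le\alpha\sum_{i\le t}r(b_i,c_i)\qquad\text{for all }t.\tag{1}$$
Put $a=\alpha r_\ell$. The condition $\mathcal S_t\le at$ is sufficient for (1), and $\mathcal S_t\le\alpha t$ is necessary.

Let $\psi_t(x)=\mathbb E_{c\sim\mu_t}\phi_{x,c}$, and let $x_t^\star$ maximize $\langle\theta^\star,\psi_t(x)\rangle$. As in [1], the regret is
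$$\mathcal R_T=\sum_{t\le T}\big(r(x_t^\star,c_t)-r(x_t,c_t)\big).$$

An algorithm is *$(N,\delta)$-conservative* if, on every instance, with probability at least $1-\delta$, it satisfies (1) and $\sum_{t=1}^\infty q_t\le N$. Our aim is to find $N^\star$, the least $N$ for which such an algorithm exists for every feature map.

## III. Related Work

Conservative bandits were introduced in [2] and extended to linear rewards in [3], [5] and to general regression classes in [7]. Unknown baseline *rewards* are treated in [2], [3] and recently in [8]. In all of these, the baseline's *action* is available at no cost.

The best query bound that we can extract from this literature comes from the budget-first strategy [2], [6]. It follows the baseline for $\tilde O(d^2/a^2)$ rounds and then runs linear UCB. For a baseline with gap $\Delta$, Yang et al. [6] prove the regret lower bound $\Omega\big(d\sqrt T+d^2\Delta/(a(a+\Delta))\big)$. Its second term has order $d^2/a$ when $\Delta\ge a$. Their argument counts plays of the baseline's action. It does not bound queries, since a learner may play that action without asking.

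Apprenticeship learning [9] and online inverse linear optimization [10] compete with a demonstrator without observing rewards. Horizon-free bounds are now known for an optimal demonstrator [11], [12]. For a general demonstrator, the bounds grow with the square root of its cumulative suboptimality [13], [14], and so are of order $\sqrt T$. A shortfall of this order fits within $aT$ only after about $1/a^2$ rounds. Theorem 1 shows that noisy rewards reduce $\sqrt T$ to $\log T$.

The closest precedent for this effect is [15], where the required number of reward samples is inversely proportional to the number of demonstrations. That result needs a nearly optimal expert from a known policy class. Limited queries have also been studied for an oracle that returns the best action [16] and for a mentor from a learnable class [17]. We assume neither.

We borrow several tools. The confidence sets are those of [18], and expected features are used as in [4]. The quadratic exploration bonus, and the argument for inequality (5) below, appear in [19], [20]. Our correction step has the form of a second-order perceptron update [21], and random querying follows label-efficient prediction [22]. The adversary in Theorem 3 rescales an estimation error as in the feedback code of Schalkwijk and Kailath [23].

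## IV. Solution Approach

The idea is that two errors multiply. Rewards reduce the error in $\theta^\star$ at rate $t^{-1/2}$. Querying at rate $p$ keeps the mismatch between the cumulative features of the learner and the baseline at order $\sqrt{t/p}$. The learner should lose only the product of the two.

The obstacle is that the baseline may use directions in which the learner has no reward data. A quadratic bonus removes this obstacle, because it lets us charge the uncertainty of the baseline's action to that of the learner's own action.

The basic routine runs for $n$ rounds. Its inputs are a confidence level $L\ge1$, a bonus weight $\gamma>0$, a query probability $p$ and a margin $\tau\ge0$. We always take $\tau=0$ or $p=1$, so that $x_t$ does not depend on the outcome of the coin $q_t$.

**Algorithm 1:** $\mathrm{Block}(n,L,\gamma,p,\tau)$

Set $H=d+2d\log(1+n/d)+4L$, $V_1=I$ and $\hat\theta_1=w_1=0$. For $t=1,\dots,n$:

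1. Put $\omega_t(x)=\|\psi_t(x)\|^2_{V_t^{-1}}$. Let $x_t'$ maximize the index $I_t(x)=\langle w_t,\psi_t(x)\rangle+\gamma\,\omega_t(x)$.
2. Draw $q_t\sim\mathrm{Bernoulli}(p)$. If $q_t=1$ and $I_t(x_t')<I_t(b_t)+\tau$, play $x_t=b_t$. Otherwise play $x_t=x_t'$.
3. Write $g_t=\psi_t(b_t)-\psi_t(x_t)$ and $h_t=\|g_t\|_{V_t^{-1}}$. If $q_t=1$ and $\gamma h_t\le4\sqrt H$, set $\tilde w_t=w_t+\frac\gamma2V_t^{-1}g_t$. Otherwise set $\tilde w_t=w_t$.
4. Observe $y_t$. With $\psi_t=\psi_t(x_t)$, set $V_{t+1}=V_t+\psi_t\psi_t^\top$ and define the least-squares step
$$U_t(w)=w+V_{t+1}^{-1}\psi_t\,(y_t-\langle w,\psi_t\rangle).$$
5. Set $\hat\theta_{t+1}=U_t(\hat\theta_t)$. Let $w_{t+1}$ be the projection of $U_t(\tilde w_t)$ onto $\mathcal B_{t+1}$ in the norm $\|\cdot\|_{V_{t+1}}$.

**Construction of the confidence set.** The vector $\hat\theta_t$ is the ridge estimate, and we take
$$\mathcal B_t=\{\theta:\|\theta-\hat\theta_t\|^2_{V_t}\le H\}.$$
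The projection is a rescaling toward the center, so a round costs the same as in linear UCB. Since $\omega_t\le1$, the determinant identity of [18] gives
$$\sum_{t\le n}\omega_t(x_t)\le2\sum_{t\le n}\log(1+\omega_t(x_t))=2\log\det V_{n+1}\le2d\log(1+n/d).\tag{2}$$

We use Ville's inequality in the following form.

**Proposition 1 (Ville).** If $(X_t)$ is adapted and $\mathbb E[e^{X_t}\mid\text{past}]\le1$, then with probability at least $1-e^{-L}$ all partial sums of $(X_t)$ are at most $L$.

The next lemma shows that the usual self-normalized bound survives when the estimate is moved between observations.

**Lemma 1.** Let $v_t\in\mathbb R^d$ be determined before $c_t$ and $\eta_t$ are drawn, and put
$$D_t=\|U_t(v_t)-\theta^\star\|^2_{V_{t+1}}-\|v_t-\theta^\star\|^2_{V_t}.$$
With probability at least $1-e^{-L}$, we have $\sum_{t\le m}D_t\le H-d$ for all $m\le n$.

*Proof.* Let $\xi=y_t-\langle\theta^\star,\psi_t\rangle$, $z=\langle v_t-\theta^\star,\psi_t\rangle$ and $\omega=\omega_t(x_t)$. By Assumption 1 and Hoeffding's lemma, $\mathbb E e^{\lambda\xi}\le e^{\lambda^2}$ conditionally, for all $\lambda$. Since $\psi_t^\top V_{t+1}^{-1}\psi_t=\omega/(1+\omega)$,
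$$D_t=z^2+2z(\xi-z)+\frac{\omega(\xi-z)^2}{1+\omega}=\xi^2-\frac{(\xi-z)^2}{1+\omega}.$$
Hence $e^{D_t/4}/\sqrt{1+\omega}$ is the ratio at $\xi$ of the densities of $\mathcal N(z,2+2\omega)$ and $\mathcal N(0,2)$. This ratio equals
$$\mathbb E_{s\sim\mathcal N(z,2\omega)}\,e^{s\xi/2-s^2/4},$$
whose conditional expectation over $\xi$ is at most $1$. Proposition 1 and (2) give $\sum_{t\le m}D_t\le2d\log(1+n/d)+4L$. ∎

Taking $v_t=\hat\theta_t$ and using $\|\theta^\star\|_2^2\le d$ shows that, with probability at least $1-e^{-L}$, we have $\theta^\star\in\mathcal B_t$ for all $t\le n+1$.

**The full algorithm.** Let $L_0=\log(10/\delta)$, and let $n_0$ be the least positive integer with
$$an_0\ge160\sqrt{2L_0}\,\big(d+2d\log(1+n_0/d)+4L_0\big).\tag{3}$$
Then $n_0\ge d$ and $n_0=O\big(\sqrt{L_0}\,(d\log(L_0/a)+L_0)/a\big)$.

For $j\ge0$, put $n_j=2^jn_0$ and $L_j=L_0+j$, and let $H_j$ be the corresponding value of $H$. Let $j_*$ be the least $j\ge0$ with $n_j\ge32L_0\nu^2/a^2$. Define
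$$\bar\gamma_j=\frac{an_j}{160H_j},\qquad\gamma_j=\min\{\bar\gamma_j,\sqrt{n_j}\},\qquad K_j=L_0+|j-j_*|,\qquad\bar\tau_j=\frac{4K_j\nu^2}{an_j}.$$

**Algorithm 2.** Query and copy the baseline in rounds $1,\dots,n_0$. For $j=0,1,\dots$, run a fresh copy of $\mathrm{Block}(n_j,L_j,\gamma_j,p_j,\tau_j)$ in rounds $n_j+1,\dots,2n_j$, with the following parameters.

| Epoch type | Condition | $p_j$ | $\tau_j$ |
|---|---|---|---|
| supervised | $j<j_*$ | $1$ | $\bar\tau_j$ |
| spot-checked | $j\ge j_*$ and $\bar\gamma_j<\sqrt{n_j}$ | $L_j/\gamma_j^2$ | $0$ |
| autonomous | $j\ge j_*$ and $\bar\gamma_j\ge\sqrt{n_j}$ | $0$ | $0$ |

Inequality (9) below shows that $p_j\le1$.

## V. Query and Regret Analysis

### A. Upper bounds

Let $s_t=\langle\theta^\star,g_t\rangle$ be the shortfall of round $t$ averaged over the context. It is defined whether or not the learner queries.

**Theorem 1.** Run Algorithm 1 with $\tau=0$ or $p=1$. With probability at least $1-3e^{-L}$, for all $m\le n$,
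$$\sum_{t\le m}\big(s_t+\tau\mathbf 1\{x_t\ne b_t\}\big)\le2\gamma H+\frac{37HL}{p\gamma}\qquad(\text{if }p>0),\tag{4}$$
$$\sum_{t\le m}\langle\theta^\star,\psi_t(x_t^\star)-\psi_t(x_t)\rangle\le2\gamma H+\frac{2Hn}\gamma+\tau n.\tag{5}$$
In particular, $\gamma=\sqrt{L/p}$ gives $\sum_{t\le m}s_t\le39H\sqrt{L/p}$ against every baseline.

*Proof.* Apply Lemma 1 to $\hat\theta_t$ and to $\tilde w_t$. On the resulting events, $\theta^\star$ and $w_t$ both lie in $\mathcal B_t$, so $\|w_t-\theta^\star\|_{V_t}\le2\sqrt H$.

*Step 1: one round.* The choice of $x_t$ ensures $I_t(x_t)\ge I_t(b_t)+\tau\mathbf 1\{x_t\ne b_t\}$. Also $h_t^2\le2\omega_t(b_t)+2\omega_t(x_t)$. Therefore
$$\langle w_t,g_t\rangle+\tau\mathbf 1\{x_t\ne b_t\}\le\gamma\omega_t(x_t)-\gamma\omega_t(b_t)\le2\gamma\omega_t(x_t)-\tfrac\gamma2h_t^2.$$
Define
$$J_t=\mathbf 1\{\gamma h_t\le4\sqrt H,\ \theta^\star\in\mathcal B_t\},\qquad Y_t=J_t\big(\langle\theta^\star-w_t,g_t\rangle-\tfrac\gamma4h_t^2\big).$$
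If $\gamma h_t>4\sqrt H$, then $\langle\theta^\star-w_t,g_t\rangle\le2\sqrt H\,h_t\le\frac\gamma2h_t^2$. Adding $\langle\theta^\star-w_t,g_t\rangle$ to both sides of the first display thus gives, in either case,
$$s_t+\tau\mathbf 1\{x_t\ne b_t\}\le2\gamma\omega_t(x_t)+Y_t-\tfrac\gamma4J_th_t^2.\tag{6}$$

*Step 2: the queried rounds.* Expanding the square in step 3 of the algorithm gives
$$\|\tilde w_t-\theta^\star\|^2_{V_t}=\|w_t-\theta^\star\|^2_{V_t}-\gamma q_tY_t.$$
This squared distance starts at a value of at most $d$. By Lemma 1, the least-squares steps add at most $H-d$ in total. The projections do not increase it, because $\theta^\star\in\mathcal B_{t+1}$. Since it stays nonnegative,
$$\sum_{t\le m}q_tY_t\le H/\gamma.\tag{7}$$

*Step 3: all rounds.* The variables $Y_t$, $J_t$ and $h_t$ are determined before $q_t$ is drawn. By the definition of $J_t$, we always have $|Y_t|\le3\sqrt H\,J_th_t\le12H/\gamma$. With $\zeta=\gamma/(36H)$, it follows that $\zeta|Y_t|\le1$ and $\zeta Y_t^2\le\frac\gamma4J_th_t^2$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$,
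$$\mathbb E_{q_t}e^{-\zeta q_tY_t}\le\exp\big(-p\zeta Y_t+p\zeta^2Y_t^2\big)\le\exp\big(-p\zeta(Y_t-\tfrac\gamma4J_th_t^2)\big).$$
By Proposition 1 and (7), outside a third event of probability at most $e^{-L}$,
$$p\sum_{t\le m}\big(Y_t-\tfrac\gamma4J_th_t^2\big)\le\sum_{t\le m}q_tY_t+\frac L\zeta\le\frac{37HL}\gamma.\tag{8}$$
Summing (6) and applying (2) and (8) proves (4).

*Step 4: regret.* For every $x$,
$$|\langle\theta^\star-w_t,\psi_t(x)\rangle|\le2\sqrt{H\omega_t(x)}\le\gamma\omega_t(x)+H/\gamma.$$
Since $I_t(x_t^\star)\le I_t(x_t)+\tau$, the $t$-th term of (5) is at most $2\gamma\omega_t(x_t)+2H/\gamma+\tau$. Now apply (2). ∎

**Theorem 2.** With probability at least $1-\delta$, Algorithm 2 satisfies (1), makes at most
$$47n_0+64L_0\nu^2/a^2$$
queries, and has, for all $T\ge2$,
$$\mathcal R_T\le O\big((d\log T+L_0)\sqrt T\big)+\tilde O(d^2/a).$$
The last term does not depend on $T$. It hides powers of $\log d$, $\log(1/a)$ and $L_0$.

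*Proof.* Since $n_0\ge d$ and $L_0\ge1$, we have $H_j\le(1+j)H_0$ and $L_j\le(1+j)L_0$. By (3), $\bar\gamma_0^2\ge2L_0$. Hence
$$\frac{L_j}{\bar\gamma_j^2}\le\frac{(1+j)^3}{2\cdot4^j}\le1.\tag{9}$$
Also $n_j\ge L_j$, so $\gamma_j^2\ge L_j$. Below, a sum without a range runs over an arbitrary initial segment of epoch $j$.

*The constraint.* In supervised and spot-checked epochs we have $p_j\ge L_j/\gamma_j^2$, so (4) gives
$$\sum\big(s_t+\tau_j\mathbf 1\{x_t\ne b_t\}\big)\le39\gamma_jH_j\le an_j/4.$$
In autonomous epochs, (5) gives $\sum s_t\le4H_j\sqrt{n_j}\le4H_j\bar\gamma_j\le an_j/4$.

Let $Z_t=r(b_t,c_t)-r(x_t,c_t)-s_t$. It is conditionally sub-Gaussian with variance proxy $\nu^2\mathbf 1\{x_t\ne b_t\}$. Apply Proposition 1 to $\lambda Z_t-\frac12\lambda^2\nu^2\mathbf 1\{x_t\ne b_t\}$ with $\lambda=8K_j/(an_j)$. With probability at least $1-e^{-K_j}$,
$$\sum Z_t\le\bar\tau_j\sum\mathbf 1\{x_t\ne b_t\}+an_j/8.$$
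If $j<j_*$, the margin $\tau_j=\bar\tau_j$ pays for the first term on the right. If $j\ge j_*$, then $K_j/n_j\le L_0/n_{j_*}$, so $\bar\tau_j\le a/8$. In both cases $\sum(s_t+Z_t)\le an_j/2$.

The first $n_0$ rounds have no shortfall. For $t$ in epoch $j$ we therefore get
$$\mathcal S_t\le\sum_{i\le j}an_i/2<an_j<at.$$

*The queries.* The supervised epochs contain at most $64L_0\nu^2/a^2$ rounds. Let $Q$ be the number of queries in spot-checked epochs. It is a sum of independent Bernoulli variables, and (9) gives
$$\mathbb EQ\le\frac{n_0}2\sum_{j\ge0}(1+j)^32^{-j}=26n_0.$$
Thus $\mathbb Ee^Q\le e^{(e-1)26n_0}\le e^{45n_0}$. With probability at least $1-e^{-L_0}$, we have $Q\le45n_0+L_0\le46n_0$. The initial rounds add $n_0$ queries.

*The regret.* The initial rounds cost at most $n_0$. By Proposition 1, with probability at least $1-e^{-L_j}$, the realized regret in epoch $j$ exceeds the left side of (5) by at most $\sqrt{2n_jL_j}$. The epoch therefore contributes at most
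$$4H_j\sqrt{n_j}+\sqrt{2n_jL_j}+\frac{320H_j^2}a\mathbf 1\{\bar\gamma_j<\sqrt{n_j}\}+\frac{4K_j\nu^2}a\mathbf 1\{j<j_*\}.$$
Over epochs with $n_j<T$, the first two terms sum to $O((d\log T+L_0)\sqrt T)$. The first indicator requires $n_j<(160(1+j)H_0/a)^2$, and the second requires $n_j<32L_0/a^2$. Both vanish after $O(\log(H_0/a))$ epochs, so the last two terms sum to $\tilde O(d^2/a)$.

The total failure probability is at most
$$4\sum_je^{-L_j}+\sum_je^{-K_j}+e^{-L_0}\le10e^{-L_0}=\delta.\qquad∎$$

Up to logarithms, this regret has the order of the lower bound of [6], where the baseline's action is free.

### B. Lower bounds

In this subsection $r_\ell=1/4$ and $\delta\le1/10$. Let $k=d-1$, and let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^d$. Theorems 3 and 4 use two actions and the feature map
$$\phi_{x,c}=\tfrac12e_0+xc,\qquad x\in\{-1,1\},\quad c\in\mathbb R^d,\quad\|c\|_2\le\tfrac12.$$

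In the first construction, the baseline is always exactly one noisy observation ahead of the public record.

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. If $d\ge2$ and $\alpha\le c_0/\log^2d$, then every $(N,\delta)$-conservative algorithm has
$$N\ge c_0\,d\log(1/\alpha)/\alpha.$$
This holds even with observed contexts and standard Gaussian noise.

*Proof.* Put
$$\epsilon=\sqrt{20\alpha},\qquad m=\Big\lfloor\frac{\log(1/\epsilon)}{4\epsilon^2}\Big\rfloor,\qquad T=km.$$
Taking $c_0$ small makes $\epsilon\log d$ as small as we need. Since $T$ has order $d\log(1/\alpha)/\alpha$, it suffices to rule out $N\le T/2$. Suppose that $N\le T/2$.

*Step 1: an ideal process.* Let $\theta^\star=(1,\vartheta_1,\dots,\vartheta_k)$, where the $\vartheta_i$ are independent centered Gaussians of variance $\epsilon$. There are $k$ phases of $m$ rounds each. Every round produces two signals $O_t$ and $O_t'$. Let $\mathcal F_t$ be generated by the algorithm's random seed and the signals up to round $t$.

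For $t$ in phase $i$, let $\hat\vartheta_t$ and $v_t$ be the mean and variance of $\vartheta_i$ given $\mathcal F_{t-1}$. Set
$$\kappa_t=\epsilon/\sqrt{v_t},\qquad c_t=\kappa_t(e_i-\hat\vartheta_te_0),\qquad u_t=\langle\theta^\star,c_t\rangle=\kappa_t(\vartheta_i-\hat\vartheta_t),$$
and let $\mu_t$ be the point mass at $c_t$. With independent standard Gaussians $W_t$ and $W_t'$, let
$$O_t=u_t+W_t,\qquad O_t'=u_t+W_t',\qquad b_t=\operatorname{sign}(O_t'),\qquad y_t=\tfrac12+x_tO_t.$$
The reward noise $x_tW_t$ is standard Gaussian, and the adversary can recover $O_t$ from $y_t$.

Given $\mathcal F_t$, the $\vartheta_i$ are independent Gaussians. Each round multiplies the posterior precision of the current coordinate by $1+2\epsilon^2$. After $l<m$ rounds of a phase, we therefore have
$$\kappa_t^2=\epsilon(1+2\epsilon^2)^l\le\sqrt\epsilon.$$
Given $\mathcal F_{t-1}$, the law of $u_t$ is $\mathcal N(0,\epsilon^2)$. The variables $c_t$ and $q_t$ are $\mathcal F_{t-1}$-measurable, and so is $x_t$ when $q_t=0$. (On invalid inputs, define the algorithm arbitrarily.)

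*Step 2: admissibility.* Consider the event that $\max_i|\vartheta_i|\le1$ and $\max_{t\le T}|u_t|\le1/4$. Its complement has probability at most
$$2ke^{-1/(2\epsilon)}+2Te^{-1/(32\epsilon^2)}\le1/10.$$
On this event, $\|\theta^\star\|_2\le\sqrt d$, all expected rewards lie in $[1/4,3/4]$, and $\|c_t\|_2\le2\kappa_t+1/4\le1/2$.

When $\max_i|\vartheta_i|\le1$, an admissible adversary can follow the ideal process. It switches permanently to the context $0$ just before the first round with $|u_t|>1/4$, or after round $T$. The two processes agree up to round $T$ on the event above. Hence, in the ideal process,
$$\mathbb P\Big(\max_{t\le T}\mathcal S_t\le\alpha T\ \text{ and }\ \sum_{t\le T}q_t\le T/2\Big)\ge\frac45.\tag{10}$$

*Step 3: drift.* We have $\mathcal S_t=\sum_{s\le t}(b_s-x_s)u_s$. Let $M_t=\mathbb E[\mathcal S_t\mid\mathcal F_t]$. Given $\mathcal F_{t-1}$, the sign $b_t$ is fair, and
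$$\mathbb E[u_t\mid\mathcal F_{t-1},b_t]=\rho\,b_t,\qquad\rho=\epsilon^2\sqrt{\frac2{\pi(1+\epsilon^2)}}\ge\frac{\epsilon^2}2.$$
The action $x_t$ is determined by $\mathcal F_{t-1}$ and $b_t$, and it ignores $b_t$ when $q_t=0$. Therefore
$$\mathbb E[M_t-M_{t-1}\mid\mathcal F_{t-1}]=\rho\big(1-\mathbb E[b_tx_t\mid\mathcal F_{t-1}]\big)\ge\rho(1-q_t).\tag{11}$$

*Step 4: increments.* The increment $M_t-M_{t-1}$ is a product of two factors.

The first is $\sum_s(b_s-x_s)\kappa_s$, taken over the rounds $s\le t$ of the current phase. Its absolute value is at most
$$\frac{2\kappa_t}{1-(1+2\epsilon^2)^{-1/2}}\le\frac{4\kappa_t}{\epsilon^2}.$$
The second is the change in the posterior mean of $\vartheta_i$ during round $t$. This is a centered Gaussian of variance at most $2\epsilon^2v_t=2\epsilon^4/\kappa_t^2$.

Thus $|M_t-M_{t-1}|\le6|G_t|$ for standard Gaussians $G_t$, and
$$\mathbb E\max_{t\le T}|M_t-M_{t-1}|\le6\sqrt{2\log(2T)}.\tag{12}$$

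*Step 5: stopping.* Let $\mathcal E$ be the event that $M_t>\alpha T$ for some $t\le T$. Let $\sigma$ be the first such $t$, with $\sigma=T$ outside $\mathcal E$.

Given $\mathcal F_t$, the shortfall $\mathcal S_t$ is an affine function of a Gaussian vector. It is therefore at least $M_t$ with conditional probability at least $1/2$. By (10), $\mathbb P(\mathcal E)\le2/5$. So with probability at least $2/5$, we have $\sigma=T$ and at least $T/2$ rounds have no query. Optional stopping, (11) and (12) give
$$2\alpha T=\frac{\epsilon^2T}{10}\le\mathbb EM_\sigma\le\alpha T+6\sqrt{2\log(2T)}.$$

Put $X=k\log(1/\epsilon)$. Then $\alpha T\ge X/160$ and $\log(2T)\le4X$. We obtain $X/160\le6\sqrt{8X}$, which is false once $\epsilon$ is below an absolute constant. ∎

The cost of hidden contexts is present even when there is nothing to learn.

**Theorem 4.** There is an absolute constant $C$ such that, if $\nu\ge C\alpha$, every $(N,\delta)$-conservative algorithm has $N\ge\nu^2/(C\alpha^2)$. This holds even if $\theta^\star$ is known.

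*Proof.* Take $\theta^\star=e_0$, let $\mu_t$ be uniform on $\{\pm\nu e_0/4\}$, and let the $b_t$ be independent fair signs. Assumptions 2 and 3 hold. Put $T=\lfloor\nu^2/(512\alpha^2)\rfloor$, which is large when $C$ is large, and suppose that $N\le T/2$.

In a round without a query, whether $x_t\ne b_t$ is decided by a fresh fair coin. In a round with $x_t\ne b_t$, the shortfall moves by $\nu/2$ times a fresh fair sign. In the other rounds it does not move. Draw these coins and signs in advance as two i.i.d. sequences, used in order.

For large $T$, with probability at least $9/10$, the first $\lceil T/2\rceil$ coins produce at least $\lceil T/8\rceil$ disagreements. By the central limit theorem, with probability at least $1/3$, the first $\lceil T/8\rceil$ signs sum to more than $\frac14\sqrt{T/8}$.

Both events and the algorithm's guarantee hold together with probability at least $1/3-2/10>0$. In that case, for some $t\le T$,
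$$\mathcal S_t>\tfrac\nu8\sqrt{T/8}\ge\alpha T,$$
which contradicts (1). ∎

In [1], the learner also knows $r(b_t,c_t)$. The next result shows that attaching this value to each query cannot reduce the first term by more than its logarithmic factor.

**Proposition 2.** Let $d>300$ and $\alpha\le1/128$. Suppose that contexts are observed, rewards are noiseless, and a query returns both $b_t$ and $r(b_t,c_t)$. Every $(N,\delta)$-conservative algorithm still has $N=\Omega(d/\alpha)$.

*Proof.* Use actions $x\in\{0,1\}$, contexts $i\in\{1,\dots,k\}$ and features $\phi_{x,i}=\frac12e_0+\frac x4e_i$. Let $\theta^\star=(1,\vartheta_1,\dots,\vartheta_k)$, where independently $\vartheta_i=1$ with probability $1/4$ and $\vartheta_i=-1$ otherwise.

In each round, a bell rings independently with probability $\beta=128\alpha$. With current context $i$, the baseline plays $1$ exactly when the bell rings and $\vartheta_i=1$. After any round in which the bell rings or $x_t=1$, the context is retired and the next one is used. Once all contexts are retired, the adversary continues arbitrarily. Put $T=\lfloor k/(8\beta)\rfloor$ and suppose that $N\le T/2$.

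Let $\mathcal F_t$ contain the algorithm's seed, the bells up to round $t$, and the values $\vartheta_i$ of the retired contexts. The learner's observations and $\mathcal S_t$ are adapted. Given $\mathcal F_{t-1}$, the current $\vartheta_i$ still has its prior law.

Let $x_t^0$ be the action that the learner takes if $b_t=0$. It is $\mathcal F_{t-1}$-measurable. The shortfall increment is $(b_t-x_t)\vartheta_i/4$. Without a query, its conditional mean is $\beta/16+x_t^0/8$. With a query, the increment is nonnegative when $b_t=1$, and the case $b_t=0$ contributes $x_t^0(1/2+\beta/4)/4$ to the mean. The drift is therefore always at least
$$\big(\beta(1-q_t)+x_t^0\big)/16.$$

Let $\sigma$ be the first time at which $t=T$, or all contexts are retired, or $\mathcal S_t>\alpha T$. By Markov's inequality, with probability at least $1/2$ the algorithm's guarantee holds and fewer than $k/2$ bells ring by time $T$. On this event, one of two things happens:

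- $\sigma=T$, and $\sum_{t\le\sigma}\beta(1-q_t)\ge\beta T/2$;
- all contexts are retired, and $\sum_{t\le\sigma}x_t^0\ge k/2\ge\beta T/2$.

Optional stopping gives
$$2\alpha T=\beta T/64\le\mathbb E\mathcal S_\sigma\le\alpha T+1/4.$$
But $\alpha T\ge k/1024-\alpha>1/4$, a contradiction. ∎

We can now state the answer to our question.

**Theorem 5.** Fix $r_\ell=1/4$ and $\delta\in(0,1/10]$. For all $d\ge2$, $\nu\in[0,1]$ and $\alpha\le c_0/\log^2d$,
$$N^\star=\Theta\!\left(\frac{d\log(1/\alpha)}{\alpha}+\frac{\nu^2}{\alpha^2}\right),$$
with constants that depend only on $\delta$. Algorithm 2 attains this bound with regret $\tilde O(d\sqrt T+d^2/\alpha)$.

*Proof.* The upper bounds follow from Theorem 2 and (3). The lower bound follows from Theorems 3 and 4. When $\nu<C\alpha$, the second term is bounded by a constant, and Theorem 3 alone suffices. ∎

## VI. Conclusion

We determined, up to constant factors, how often a conservative linear bandit must ask an arbitrary baseline what it would do. Not knowing the reward parameter costs order $d\log(1/\alpha)/\alpha$ queries. Not seeing the context costs a further $\nu^2/\alpha^2$. Asking this rarely is compatible with regret of the optimal order, up to logarithms.

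Two questions remain open. We have not determined the optimal dependence on $\delta$ or on a small $r_\ell$. Also, the dimension-dependent lower bounds use an adversary that reacts to earlier rounds, so fewer queries may suffice when forecasts are i.i.d. and the baseline is a fixed policy.
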